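# Throughput Optimality of Delay-Optimal Policies for a Family of Infinite-State Queueing MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

MaxWeight stabilizes a generalized switch at every arrival rate inside the capacity region. Algorithms such as Natural Policy Gradient (NPG) start from MaxWeight and move toward the policy that minimizes mean queue length under one particular arrival distribution. We ask whether that policy is still throughput optimal.

We prove that it is whenever the training rates satisfy $\sum_i\lambda_i/\underline\mu_i\le1$, where $\underline\mu_i$ is the smallest nonzero service rate of class $i$. The optimal policy then stabilizes every bounded arrival process inside the capacity region, however different from the training traffic. The constant 1 cannot be increased. Training at heavier load can destroy throughput optimality, and for two classes with Bernoulli service we determine exactly which training rates are safe. The main tool is a description of the optimal relative value function, at the scale of single jobs, around every large state.

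## 1 Introduction

There are two standard ways to choose a scheduling policy. One is to use MaxWeight, which needs no knowledge of the traffic and is stable throughout the capacity region. The other is to fix a traffic model and solve the resulting Markov decision process (MDP), which gives the smallest delay under that model.

Grosof, Maguluri and Srikant [7] connect the two. They study NPG, initialized with MaxWeight, in the Generalized Switch with Static Environment (GSSE), and bound its rate of convergence to the optimal mean queue length. They also show that each iterate is stable under the traffic used for training.

The initial policy, however, was stable under all feasible traffic. Does optimization use up that guarantee? The optimal policy is rarely known explicitly, and its objective says nothing about other arrival rates. We show that it often keeps the whole guarantee, and we identify the mechanism by which it can lose it.

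**Main contributions:**

- In Theorem 1, we prove that every optimal policy is throughput optimal if the training load is below an explicit, sharp threshold. For some systems, including the $2\times2$ switch, no restriction on the training load is needed. Theorem 2 gives the geometric condition behind both statements.
- In Theorem 3, we give a general condition under which training in heavy traffic destroys throughput optimality. Any convergent training algorithm then drives the mean queue length to infinity at some other feasible arrival rate (Corollary 5).
- In Theorem 4, we find the exact set of safe training rates for two classes with Bernoulli service.
- Our main technical result, Lemma 6, holds at every load. Around any large state, the optimal value function is asymptotically a linear function plus a monotone correction that involves only the short queues.

Our positive results concern optimal policies, and hence limit points of convergent NPG runs. They do not cover individual iterates, and they give no explicit bound on queue lengths under the new traffic.

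Section 2 reviews prior work, Section 3 gives the model, and Section 4 states the results. Section 5 contains the proofs for general systems, and Section 6 treats two classes.

## 2 Prior work

### 2.1 Policy optimization for queues

Dai and Gluzman [5] train policy-gradient controllers for queueing networks. Convergence bounds for NPG with unbounded queues appear in [7] and in Murthy et al. [15]. These bounds evaluate a policy under the traffic on which it was trained.

### 2.2 Throughput-optimal policies

Throughput optimality of MaxWeight is due to Tassiulas and Ephremides [18]; see Stolyar [17] for the generalized switch.

The work closest to ours is Meyn's $h$-MaxWeight policy [14]; see also Leonardi [10]. Meyn takes a smooth approximation to the value function and perturbs it so that each partial derivative vanishes when the corresponding queue is empty. Under regularity conditions, the resulting greedy policy is throughput optimal. We study the exact value function, which we cannot modify and whose regularity must be proved.

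### 2.3 Structure of optimal policies

The optimal value function is known to agree to leading order with that of a fluid control problem [2, 12]. Finer information is available in special cases, such as the $2\times2$ switch with discounted linear cost [11], and in heavy traffic [3, 19]. The role of safety stocks in preventing idleness [3, 13] is the intuition behind our correction term.

### 2.4 Optimal policies in the wrong model

Using an optimal value function as a Lyapunov function for a different system goes back to the stability margins of the linear-quadratic regulator [9]. For learning in queues, Adler and Subramanian [1, Assumption 3] assume that the optimal policy for each parameter stabilizes the system under every other parameter, and check this in two examples. We know of no earlier result establishing throughput optimality of exactly optimal policies for a general class of switches.

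## 3 Model and Assumptions

### 3.1 Generalized Switch with Static Environment

There are $n$ job classes and finitely many service options $j$. The queue lengths $X_t\in\mathbb Z_+^n$ evolve by
$$X_{t+1}=(X_t-w_t)^++v_t .$$
If option $j$ is selected, $w_t$ is a fresh copy of a random vector $w^j$ with mean $\mu^j$. During training, the arrivals $v_t$ are independent copies of a vector $v$ with mean $\lambda$, independent of the services. Both $v$ and $w^j$ take values in $\{0,\dots,\ell\}^n$.

Service is *wasted* if $w_{t,i}>X_{t,i}$. The mean departure vector is $m^j(x)=\mathbb E\min(x,w^j)\le\mu^j$. Vector inequalities are coordinatewise, and $|x|=\sum_i|x_i|$.

The capacity region $\mathcal C$ is the set of $u\in\mathbb R^n$ dominated by a convex combination of the $\mu^j$. For $p\ge0$, define
$$\sigma(p)=\max_j p\cdot\mu^j,\qquad A(p)=\arg\max_j p\cdot\mu^j,\qquad H(p)=\sigma(p)-p\cdot\lambda .$$
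Thus $p\cdot u\le\sigma(p)$ for all $u\in\mathcal C$.

### 3.2 Assumptions

Both assumptions are in force throughout.

**Assumption 1 (Training traffic).** The rate $\lambda$ is in the interior of $\mathcal C$, and $v$ takes each of the values $0,e_1,\dots,e_n$ with positive probability.

**Assumption 2 (Cost).** The cost $c:\mathbb R_+^n\to\mathbb R_+$ is convex, nondecreasing, continuously differentiable, positive away from $0$, and homogeneous of degree $\alpha\ge1$.

Assumption 1 replaces the non-triviality conditions of [7]. Assumption 2 covers total queue length, weighted queue length, and $|x|^\alpha$.

### 3.3 Optimal policies

Let $P_jf(x)=\mathbb Ef((x-w^j)^++v)$. Lemma 2 provides a solution of the optimality equation
$$J_*+h(x)=c(x)+\min_jP_jh(x). \tag{1}$$
A stationary, possibly randomized policy is *optimal* if it uses only minimizers of (1). For a policy whose chain is irreducible, Lemma 2(e) shows that this is the same as having the minimal stationary cost $J_*$. Since $h$ is nondecreasing, restricting to non-idling options as in [7] does not change (1).

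### 3.4 Throughput optimality

After training, the policy faces new arrivals $v'_t$, which may depend on the history $\mathcal F_t$. We call them *admissible* if, for some $\epsilon>0$ and $\ell'$,
$$v'_t\in\{0,\dots,\ell'\}^n\quad\text{and}\quad \mathbb E[v'_t\mid\mathcal F_t]+\epsilon\mathbf 1\in\mathcal C\qquad\text{for all }t.$$

A policy is *throughput optimal* if, for every admissible process and initial state, $\sup_t\mathbb Ee^{\beta|X_t|}<\infty$ for some $\beta>0$. Our negative results also refute weaker definitions, since they give admissible i.i.d. arrivals under which no stationary distribution exists.

## 4 Results

Let $\underline\mu_i=\min\{\mu^j_i:\mu^j_i>0\}$.

**Theorem 1.** *Every optimal policy is throughput optimal if*
$$\sum_i\lambda_i/\underline\mu_i\le1. \tag{2}$$
*The same holds at every training rate if each class is served by only one option.*

The second case includes the $2\times2$ switch, and intersections whose signal phases serve disjoint sets of lanes. Both cases follow from a more general statement.

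**Theorem 2.** *Suppose that the following holds for every nonzero $p\ge0$ and every $I\subseteq\{i:p_i>0\}$:*

> *If some convex combination $u$ of $\{\mu^j:j\in A(p)\}$ has $u_i<\lambda_i$ for all $i\in I$, then some $j\in A(p)$ has $\mu^j_i=0$ for all $i\in I$.*

*Then every optimal policy is throughput optimal.*

In words, if the options that are efficient at prices $p$ can let a set of queues grow, then one of them leaves those queues alone entirely. Theorems 1 and 2 are proved in Section 5.5.

Some condition is necessary.

**Theorem 3.** *Let $u$ be a vertex of $\mathcal C$ with all coordinates positive. Let $\lambda^\circ$ maximize a linear function with strictly positive coefficients over $\mathcal C$, and suppose that $(u+\lambda^\circ)/2$ is in the interior of $\mathcal C$. For each cost, if $\lambda$ is close enough to $\lambda^\circ$, then no optimal policy is throughput optimal.*

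The proof is in Section 5.6.

For $n=2$ we can be exact. List the nonzero vertices of the polygon $\mathcal C\cap\mathbb R_+^2$ clockwise as $u^0,\dots,u^\kappa$, starting on the vertical axis. Put
$$\Lambda=\big(u_1^{\min(2,\kappa)},\;u_2^{\max(\kappa-2,0)}\big).$$

**Theorem 4.** *Let $n=2$.*

*(a) Suppose that service is Bernoulli, meaning $w^j\in\{0,1\}^2$. If $\lambda\le\Lambda$, then for every cost, every optimal policy is throughput optimal.*

*(b) If $\lambda\not\le\Lambda$, then there is a linear cost for which no optimal policy is throughput optimal. This holds for any service distributions.*

The proof is in Section 6.

**Sharpness of (2).** For $0<a\le1/16$, take independent Bernoulli arrivals and services with
$$\mu^1=(\tfrac14-2a,\tfrac12+a),\quad\mu^2=(\tfrac14,\tfrac12),\quad\mu^3=(\tfrac12,\tfrac14),\quad\lambda=(\tfrac14+a,a).$$
Here $\lambda_1>\Lambda_1=1/4$, and the cost constructed in Theorem 4(b) is total queue length. The sum in (2) equals $\frac{1+4a}{1-8a}+4a$, which tends to 1 as $a\to0$.

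The consequence for training algorithms uses only their convergence.

**Corollary 5.** *Suppose that every non-idling policy is irreducible under the training traffic. Let $\pi_T$ be non-idling policies whose stationary costs tend to $J_*$.*

*(a) Every pointwise limit point of $\pi_T$ is optimal. It is therefore throughput optimal under the hypotheses of Theorem 1, 2 or 4(a).*

*(b) In the settings of Theorems 3 and 4(b), there is one admissible i.i.d. arrival process under which the stationary mean queue length of $\pi_T$ tends to infinity. This mean is taken to be infinite if there is no stationary distribution.*

### 4.1 Challenges

We want to use $h$ as a Lyapunov function under the new traffic. Fluid approximations determine $h$ up to an error $o(|x|^{\alpha+1})$, but scheduling decisions depend on differences of order $|x|^\alpha$. Controlling these differences at most states is not enough, because the new traffic may hold the system in a thin set, such as a strip along an axis.

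Such strips are where failure occurs. If every efficient option serves some nearly empty queue, the policy risks wasting service there. The training arrivals may refill that queue quickly, so the optimal policy need not make a lasting sacrifice to protect it. Under other traffic, the waste can recur forever.

### 4.2 Proof sketch

**Step 1: Flatness along optimal paths.** The marginal cost of extra jobs is nearly a submartingale under the optimal policy. Its increments are therefore usually small, which makes $h$ nearly linear around a typical point of the path.

**Step 2: Supporting hyperplanes.** Convexity of the cost shows that the discrete gradients of $h$ act as approximate subgradients at large scales. This step adapts the convex verification argument for the maximum principle [4].

**Step 3: One price near each large state.** We rescale $h$ around arbitrary large states and classify the limits, in the style of blow-up and Liouville arguments for differential equations. Each optimal path has a limiting gradient. Step 2 and a random-walk argument show that all paths have the same one.

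**Step 4: Stability.** Under the condition of Theorem 2, every limit is linear. The optimal policy then behaves like MaxWeight with these prices as weights.

**Step 5: Instability.** If a strictly positive vertex of $\mathcal C$ is efficient at none of the prices, the policy is unstable for traffic near that vertex.

## 5 Proofs

Write $D_zf(x)=f(x+z)-f(x)$, $D_i=D_{e_i}$ and $Df=(D_if)_i$. Backward differences are $D_i^-f=-D_{-e_i}f$, set to zero when $x_i=0$.

Fix a deterministic optimal policy, with kernel $P$. Through Step 3, $X_t$ follows this policy under the training traffic. Constants $C$ depend only on the training model and the cost. Assumption 2 gives $c(x)\asymp|x|^\alpha$ and $\nabla c(x)\cdot x=\alpha c(x)$. It also gives
$$D_ic(x)=\partial_ic(x)+o(N^{\alpha-1})\quad\text{uniformly for }|x|=O(N),$$
and likewise for $D_i^-c(x)$ when $x_i\ge1$.

### 5.1 Background lemmas

**Lemma 1 (Hajek [8]).** *Let $Y_t\ge0$ be adapted, with $Y_0$ deterministic and $|Y_{t+1}-Y_t|\le B$. Suppose that its conditional drift is at most $-\eta<0$ whenever $Y_t\ge b$. Then $\mathbb Ee^{\beta Y_t}\le\varrho^te^{\beta Y_0}+C'$, where $\beta>0$, $\varrho<1$ and $C'$ depend only on $B,\eta,b$.*

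We also use Donsker's theorem, and the fact that a martingale with bounded increments almost surely either converges or oscillates between $-\infty$ and $\infty$ [6].

**Lemma 2.** *Equation (1) has a solution with $J_*\ge0$, $h(0)=0$ and $h$ nondecreasing, such that:*

*(a) $1+h(x)\asymp(1+|x|)^{\alpha+1}$.*

*(b) $D_zh(x)\le D_zc(x)+PD_zh(x)$, provided that $x_i+z_i\ge\ell$ whenever $z_i<0$.*

*(c) $0\le D_ih(x)\le C(1+|x|)^\alpha$.*

*(d) $\mathbb E_x(1+|X_T|)^{\alpha+1}\le C$ for $T\ge C(1+|x|)$.*

*(e) If a policy $\pi$ has a stationary distribution $d_\pi$ with finite mean cost $J_\pi$, then $J_\pi-J_*=\mathbb E_{d_\pi}[P_\pi h-\min_jP_jh]$.*

The proof uses standard arguments and is in Appendix A. Iterating (1) gives
$$h(x)=\sum_{t<T}\big(\mathbb E_xc(X_t)-J_*\big)+\mathbb E_xh(X_T). \tag{3}$$

### 5.2 Step 1: Flatness along optimal paths

Call $x'$ a *successor* of $x$ if $P(x,x')>0$. Let $\operatorname{osc}f(x)$ be the maximum of $|f(x')-f(x)|$ over successors $x'$.

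**Lemma 3.** *Suppose that $|f(X_t)|\le B$ for $t\le L$, and that $Pf(X_t)\ge f(X_t)-b$ for $t<L$, where $b\ge0$. Then*
$$\mathbb E\sum_{t<L}\operatorname{osc}f(X_t)^2\le C(B^2+BbL).$$

*Proof.* Let $Y_t=f(X_t)+B\in[0,2B]$. Summing the identity
$$(Y_{t+1}-Y_t)^2=Y_{t+1}^2-Y_t^2-2Y_t(Y_{t+1}-Y_t)$$
bounds the expected sum of squared increments by $4B^2+4BbL$. The claim follows because positive transition probabilities are bounded away from zero. ∎

Define $\omega(x)=\sum_{z\in\{0,\dots,2\ell\}^n}\operatorname{osc}D_zh(x)$.

**Lemma 4.** *For every state $x$ and successor $x'$,*
$$|h(x')-h(x)-Dh(x)\cdot(x'-x)|\le C\omega(x), \tag{4}$$
$$H(Dh(x))\le c(x+\ell\mathbf 1)+C\omega(x), \tag{5}$$
$$|D_ih(x)-D_i^-h(x)|\le\omega(x)+\operatorname{osc}D_i^-h(x)\quad\text{if }x_i>\ell. \tag{6}$$

*Proof.* Let $y$ be a possible state after service from $x$. By Assumption 1, both $y$ and $y+e_i$ are successors of $x$. The identity $D_{z+e_i}h(y)=D_ih(y)+D_zh(y+e_i)$ therefore gives
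$$|D_{z+e_i}h-D_ih-D_zh|(x)\le\big(\operatorname{osc}D_{z+e_i}h+\operatorname{osc}D_ih+\operatorname{osc}D_zh\big)(x). \tag{7}$$
Taking $z=-e_i$ proves (6). Induction on $|z|$ gives
$$|D_zh(x)-z\cdot Dh(x)|\le C\omega(x)\qquad\text{for }z\in\{0,\dots,2\ell\}^n.$$

For (4), write $x'=y+v$, so that $h(x')-h(x)=D_vh(y)-D_{x-y}h(y)$. Evaluating these two differences at $x$ in place of $y$ costs at most $2\omega(x)$, and the last display then applies.

For (5), equation (1) gives, for every $j$,
$$h(x+\ell\mathbf 1)\le c(x+\ell\mathbf 1)+\mathbb Eh(x+\ell\mathbf 1-w^j+v).$$
Subtract $h(x)$ and apply the same linear approximation to both sides. ∎

### 5.3 Step 2: Supporting hyperplanes

**Lemma 5.** *Uniformly over states with $|x|,|y|\le N$, as $N\to\infty$,*
$$Dh(x)\cdot y\le\alpha h(x)+h(y)+o(N^{\alpha+1}), \tag{8}$$
$$D^-h(x)\cdot x\ge(\alpha+1)h(x)-o(N^{\alpha+1}). \tag{9}$$

*Proof.* Choose $T=O(N)$ large enough for Lemma 2(d). By (3),
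$$\sum_{t<T}\mathbb E_xc(X_t)=h(x)+O(N),$$
and likewise for $y$. Start the chain at $x$ and let $p_t=Dh(X_t)$. All states visited by time $T$ have size $O(N)$. By Lemma 2(b,c), Lemma 3 applies to each $D_zh$ appearing in $\omega$, with $B=CN^\alpha$ and $b=CN^{\alpha-1}$. Cauchy–Schwarz gives
$$\sum_{t<T}\mathbb E\,\omega(X_t)\le CN^{\alpha+1/2}. \tag{10}$$

*Proof of (8).* Let $y_t=\mathbb E_yX_t$, a deterministic nonnegative path. Its increments lie in $\lambda-\mathcal C$, so $p_t\cdot(y_{t+1}-y_t)\ge-H(p_t)$. Together with Lemma 2(b), this yields
$$\mathbb Ep_{t+1}\cdot y_{t+1}-\mathbb Ep_t\cdot y_t\ge-\mathbb EH(p_t)-\mathbb E\,Dc(X_t)\cdot y_{t+1}.$$
By (5), $H(p_t)\le c(X_t)+C\omega(X_t)+o(N^\alpha)$. By convexity and homogeneity,
$$Dc(X_t)\cdot y_{t+1}\le c(y_t)+(\alpha-1)c(X_t)+o(N^\alpha).$$
Also $c(y_t)\le\mathbb E_yc(X_t)$, and $\mathbb Ep_T\cdot y_T\le C$. Summing over $t<T$ and using (10) proves (8).

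*Proof of (9).* Let $R=\lceil N^{1/3}\rceil$, $\chi_t=(X_t-R\mathbf 1)^+$ and $p_t^-=D^-h(X_t)$. We first show that
$$\sum_{t<T}\mathbb E\big[\operatorname{osc}D_i^-h(X_t);\,X_{t,i}>R-\ell\big]\le CN^{\alpha+1}/\sqrt R. \tag{11}$$
Divide time into blocks of length $L=\lfloor R/(10\ell)\rfloor$. For large $N$, a block contributes only if queue $i$ is at least $R/2$ at its start. The queue then exceeds $\ell$ throughout the block. Conditionally on such a start, Lemma 3 applies to $D_{-e_i}h$ with $b=0$. Each of the $O(N/L)$ blocks thus contributes at most $CN^\alpha\sqrt L$, which proves (11).

Now write
$$p^-_{t+1}\cdot\chi_{t+1}-p_t^-\cdot\chi_t=(p^-_{t+1}-p^-_t)\cdot\chi_t+p^-_{t+1}\cdot(\chi_{t+1}-\chi_t).$$
By Lemma 2(b) with $z=-e_i$, the first term has conditional mean at most
$$-D^-c(X_t)\cdot\chi_t=-\alpha c(X_t)+o(N^\alpha).$$
We make three replacements in the second term. Each changes its expected sum by $o(N^{\alpha+1})$.

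1. Replace $p^-_{t+1}$ by $p_t$. Coordinate $i$ contributes only if $X_{t,i}>R-\ell$, so (6), (10) and (11) bound the error.
2. Replace $\chi_{t+1}-\chi_t$ by $X_{t+1}-X_t$. We have $X_t-\chi_t\in[0,R]^n$ and $|p_{t+1}-p_t|\le\omega(X_t)$. Summation by parts bounds the error by $CRN^{\alpha+1/2}$.
3. Replace $p_t\cdot(X_{t+1}-X_t)$ by $h(X_{t+1})-h(X_t)$, using (4) and (10).

The resulting sum has mean $-h(x)+O(1)$. Hence
$$0\le\mathbb E[p_T^-\cdot\chi_T]\le p_0^-\cdot\chi_0-(\alpha+1)h(x)+o(N^{\alpha+1}).$$
Since $\chi_0\le x$, this proves (9). ∎

### 5.4 Step 3: One price near each large state

Take any sequence with $|x^k|\to\infty$. Along a subsequence, each coordinate is either constant or tends to infinity. Let $S$ be the set of constant coordinates, which we call the *short* queues. Let $b^k$ be $x^k$ with its short coordinates set to zero, and put
$$N_k=|b^k|,\qquad c_k=c(b^k),\qquad\Omega=\{z\in\mathbb Z^n:z_i\ge0\text{ for }i\in S\}.$$
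By Lemma 2(c), along a further subsequence the limits
$$\bar x=\lim_k b^k/N_k,\qquad g(z)=\lim_k D_zh(b^k)/c_k\quad(z\in\Omega)$$
exist. We call $g$ a *profile*. It is nondecreasing, vanishes at $0$, and has a Lipschitz constant independent of the sequence. Passing to the limit in (1) gives
$$g=1+\min_j\bar P_jg, \tag{12}$$
where $\bar P_j$ takes positive parts only in the short coordinates. We call the minimizers in (12) *greedy*, and keep the notation $m^j(z)$ for mean departures.

**Lemma 6.** *Every profile has a price vector $p\ge0$ with the following properties, where $I=\{i\in S:p_i>0\}$.*

*(a) $H(p)=1$, and $g(z)=p\cdot z+\phi(z_I)$ for a nonincreasing function $\phi$.*

*(b) Some convex combination $u$ of $\{\mu^j:j\in A(p)\}$ has $u_i<\lambda_i$ for all $i\in I$.*

*(c) $p\cdot\bar x\ge(\alpha+1)\limsup_k h(b^k)/(N_kc_k)$.*

*Proof.* **Part 1: Each path has a limiting price.** Fix a greedy option at each point of $\Omega$. Let $Z_t$ be the resulting chain, from any start, and let $j_t$ be its options.

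The coupling behind Lemma 2(b) shows that $D_zg(Z_t)$ is a bounded submartingale for every $z\in\Omega$, so it converges almost surely. The proof of Lemma 3, with $b=0$, shows that $\operatorname{osc}D_zg(Z_t)\to0$ almost surely. Inequality (7) also holds for $g$, so the limits are additive in $z$. Thus there is a random vector $\theta\ge0$ such that, almost surely,
$$D_zg(Z_t)\to\theta\cdot z\qquad\text{for all }z\in\Omega. \tag{13}$$
Put $\bar p(y)=\mathbb E_y\theta$. The submartingale property gives
$$D_zg(y)\le\bar p(y)\cdot z\qquad\text{for all }y,z\in\Omega. \tag{14}$$
The Markov property and martingale convergence give $\bar p(Z_t)\to\theta$ almost surely.

**Part 2: Almost surely, $H(\theta)=1$ and $\theta$ satisfies (b).** Applying (12) at $Z_t+\ell\mathbf 1$ and using (13) gives $H(\theta)\le1$. Applying (12) at $Z_t$ and using (4) for $g$ gives
$$\theta\cdot\big(m^{j_t}(Z_t)-\lambda\big)\to1.$$
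There are only finitely many mean departure vectors, so the left side eventually equals 1. Since $m^j\le\mu^j$, we conclude that $H(\theta)=1$. Moreover, eventually $j_t\in A(\theta)$, and no service is wasted in $I_\theta=\{i\in S:\theta_i>0\}$.

Suppose that (b) fails with positive probability. Then it fails for a fixed pair $(I,A)$ that equals $(I_\theta,A(\theta))$ with positive probability. The minimax theorem provides a probability vector $\nu$ on $I$ with $\nu\cdot(\lambda-\mu^j)\le0$ for all $j\in A$. Consider
$$M_t=\sum_{s<t}\nu\cdot(v_s-w_s-\lambda+\mu^{j_s}).$$
This martingale has bounded increments, with conditional variance at least $\operatorname{Var}(\nu\cdot v)>0$. It cannot converge, so $\liminf M_t=-\infty$ almost surely. But on the event $(I_\theta,A(\theta))=(I,A)$, the difference $\nu\cdot Z_t-M_t$ is eventually nonincreasing. This contradicts $\nu\cdot Z_t\ge0$.

**Part 3: All limiting prices share a velocity.** We find a deterministic $V\in\lambda-\mathcal C$, with $V_i\ge0$ for $i\in S$, such that
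$$\bar p(y)\cdot V=-1\qquad\text{for all }y\in\Omega. \tag{15}$$

Fix $\eta\in(0,1)$ and let $s=\lceil\eta N_k\rceil$. Let $V^\eta$ be a subsequential limit of $(\mathbb E_{b^k}X_s-b^k)/s$. It lies in $(\lambda-\mathcal C)\cap[-\ell,\ell]^n$, and its short coordinates are nonnegative.

For $z\in\Omega$, apply (8) with $x=b^k+z$ and $y=X_s$, take expectations, and subtract (9). With (3), this gives
$$\begin{aligned}Dh(x)\cdot\mathbb E_{b^k}X_s-D^-h(x)\cdot x&\le\mathbb E_{b^k}h(X_s)-h(x)+o(N_kc_k)\\&\le-(\eta-C\eta^2)N_kc_k+o(N_kc_k).\end{aligned}$$
Dividing by $N_kc_k$ and taking the limit, we obtain
$$\sum_{i\notin S}\big(D_ig(z)+D_{-e_i}g(z)\big)\bar x_i+\eta\,Dg(z)\cdot V^\eta\le-\eta+C\eta^2 .$$
Set $z=Z_t$ and let $t\to\infty$. The sum vanishes by (13), leaving $\theta\cdot V^\eta\le-1+C\eta$.

Let $V$ be a limit point of $V^\eta$ as $\eta\to0$. Then $-1\ge\theta\cdot V\ge-H(\theta)=-1$ almost surely, from every start. This proves (15).

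**Part 4: The limiting price is unique.** Any $W\in\lambda-\mathcal C$ can be written as $\lambda-\sum_j\gamma_j\mu^j+\zeta$, with $\gamma$ a probability vector and $\zeta\ge0$. Let $\xi^W=v-w^j+\zeta'$, where $j$ is drawn from $\gamma$ and $\zeta'$ is an independent unbiased rounding of $\zeta$ to integers. This vector is bounded and has mean $W$. Its covariance is nonsingular by Assumption 1. By (12) and monotonicity,
$$g(z)\le1+\mathbb Eg(z+\xi^W)\qquad\text{if }z_i\ge\ell\text{ for all }i\in S. \tag{16}$$

Fix a realization $\theta$ with all the almost sure properties above. Take $u$ from Part 2, and set
$$W=\lambda-u+(\ell+1)\mathbf 1_{S\setminus I_\theta}.$$
Then $W\in\lambda-\mathcal C$, $\theta\cdot W=-1$, and $W_i>0$ for all $i\in S$. For large integers $r$, let $z_r=\lfloor rW\rfloor$. We claim that
$$g(z_r)\ge-r-O(r^{2/3}). \tag{17}$$
To see this, run a random walk with steps $\xi^W$ from $\lceil r^{2/3}\rceil\mathbf 1$, where $g\ge0$. Stop after $r$ steps, or earlier if a short coordinate falls below $\ell$. By Kolmogorov's inequality, the probability of stopping early is $O(r^{-1/3})$. The final position is therefore at expected distance $O(r^{2/3})$ from $z_r$. Optional stopping in (16), with the Lipschitz bound, gives (17).

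Next run a walk with steps $\xi^V$ from $z_r$. Write its position as $B_t+tV$, so that $B_t$ is a martingale. Let $\tau$ be the first time that a short coordinate of $B_t$ falls below $\ell$, capped at $r^2$. Since $V$ is nonnegative on $S$, (16) applies before $\tau$.

By (14), $g(z)\le\bar p(y)\cdot z+C|y|$ for all $y,z\in\Omega$. Using (15), we get for any fixed $y,y'\in\Omega$,
$$g(z_r)\le\mathbb E[g(B_\tau+\tau V)+\tau]\le\mathbb E\min\{\bar p(y)\cdot B_\tau,\ \bar p(y')\cdot B_\tau\}+C(|y|+|y'|).$$
We have $\mathbb E|B_\tau|=O(r)$ and $\mathbb E\,\theta\cdot B_\tau=-r+O(1)$. By Part 1, $y$ can be chosen with $\bar p(y)$ arbitrarily close to $\theta$. Comparing with (17) gives
$$\mathbb E\big[\big((\theta-\bar p(y'))\cdot B_\tau\big)^+\big]=o(r). \tag{18}$$

Suppose that $\theta_i>\bar p_i(y')$ for some $i$. Choose $K>0$ with $(\theta-\bar p(y'))\cdot(W+Ke_i)>0$. Fix a small distance. By Donsker's theorem and nonsingularity of the covariance, with probability bounded away from zero, $B_t/r$ stays within that distance of $W+(t/r^2)Ke_i$ for all $t\le r^2$. On this event $\tau=r^2$, and $(\theta-\bar p(y'))\cdot B_\tau$ is at least a positive multiple of $r$. This contradicts (18).

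Thus $\theta\le\bar p(y')$ almost surely, for every start and every $y'$. Taking expectations shows that $\bar p$ is a constant vector $p$. Since $\theta\le p$ and $\mathbb E\theta=p$, we have $\theta=p$ almost surely.

Part 2 now gives (b) and $H(p)=1$. By (14), $g(z)-p\cdot z$ is nonincreasing. It does not depend on $z_i$ for $i\notin S$, because both $e_i$ and $-e_i$ lie in $\Omega$. It does not depend on $z_i$ when $p_i=0$, because $g$ is nondecreasing. This proves (a). Finally, (c) is the limit of (9) at $x=b^k$. ∎

Since $1=H(p)\le\ell|p|$, every price satisfies $1/\ell\le|p|\le C$.

### 5.5 Step 4: Stability

**Lemma 7.** *Suppose that for each $(\epsilon,\ell')$ there are $L\ge1$ and $\eta>0$ with the following property. In every profile and from every start, $\mathbb E[g(Z_L)-g(Z_0)]\le-\eta$ for all admissible arrivals with these parameters and all nonanticipating choices of greedy options. Then every optimal policy is throughput optimal.*

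*Proof.* We claim that under the new arrivals,
$$\mathbb E[h(X_{t+L})-h(X_t)\mid\mathcal F_t]\le-\tfrac\eta2c(X_t)$$
whenever $X_t$ is outside a fixed finite set. Otherwise there are initial states $x^k\to\infty$, and admissible processes with these parameters, that violate the bound. Extract a profile from $x^k$.

For large $k$, the process $X-b^k$ follows the profile dynamics for $L$ steps, within a fixed finite subset of $\Omega$. On that subset, $D_zh(b^k)/c_k$ converges uniformly to $g$, and every minimizer of (1) is greedy for large $k$. This contradicts the hypothesis.

By Lemma 2(a,c) and concavity, $(1+h(X_{tL}))^{1/(\alpha+1)}$ has bounded increments, and uniformly negative drift outside a finite set. It is comparable to $1+|X_{tL}|$. Lemma 1 completes the proof. ∎

*Proof of Theorem 2.* Consider a profile. By Lemma 6(b) and the hypothesis, some $j\in A(p)$ serves no class in $I$. This option wastes no service in any class with positive price. Applying (12) to it gives
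$$\phi(z_I)\le\mathbb E\phi(z_I+v_I).$$
Since $\phi$ is nonincreasing and $\mathbb P(v=e_i)>0$ for each $i$, the function $\phi$ is constant. Thus $g(z)=p\cdot z$.

By (12), every greedy option then has $p\cdot m^j(z)=1+p\cdot\lambda=\sigma(p)$. Under admissible arrivals, the drift of $g$ is
$$p\cdot\mathbb E[v'_t\mid\mathcal F_t]-\sigma(p)\le-\epsilon|p|\le-\epsilon/\ell. \tag{19}$$
Apply Lemma 7 with $L=1$. ∎

*Proof of Theorem 1.* Suppose that the condition of Theorem 2 fails. Then there are $p$, $I$ and a mixture $u=\sum_{j\in A(p)}\gamma_j\mu^j$ such that $u_i<\lambda_i$ on $I$, and each $j\in A(p)$ serves some class $i(j)\in I$. It follows that
$$1\le\sum_{i\in I}u_i/\underline\mu_i<\sum_i\lambda_i/\underline\mu_i,$$
so (2) fails.

Now suppose that each class is served by only one option. Choose a probability vector $\gamma'$ with $\lambda\le\sum_j\gamma'_j\mu^j$. Comparing coordinate $i(j)$ gives $\gamma_j<\gamma'_j$ for every $j\in A(p)$. This is impossible, since $\sum_{j\in A(p)}\gamma_j=1$. ∎

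### 5.6 Step 5: Instability

**Lemma 8.** *Let $u$ be a vertex of $\mathcal C$ with all coordinates positive. Suppose that $p\cdot u<\sigma(p)$ for the price of every profile. Fix $\rho>0$. For all sufficiently small $\delta>0$, no optimal policy has a stationary distribution under bounded i.i.d. arrivals, independent of service, with mean $(1-\delta)u$ and $\mathbb P(v'=0)\ge\rho$.*

Such arrivals are admissible. For example, one can take independent binomial coordinates with $2\ell$ trials, or Bernoulli coordinates if every $u_i<1$.

*Proof.* There is a $K\ge1$ such that no option with rate vector $u$ minimizes (1) when $\min_ix_i\ge K$. Otherwise such an option would be greedy in a profile with $S=\emptyset$. That profile is linear by Lemma 6(a), which would give $p\cdot u=\sigma(p)$.

Call a slot *bad* if its option has a rate vector other than $u$, or if some service is wasted. From any state, a bad slot occurs within $K$ slots with probability at least some $\rho'>0$, independent of $\delta$ and of the optimal policy. Indeed, if $\min_ix_i\ge K$, the first slot is bad. If $x_i<K$, then in each slot either the option makes the slot bad, or with probability bounded below there is no arrival and $w_i\ge1$. After at most $K$ slots of the latter kind, service is wasted.

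Since $u$ is a vertex, it is the unique maximizer over $\mathcal C$ of some strictly positive vector $\nu$. In stationarity the queue increments are bounded and have mean zero, so the mean departure vector is $(1-\delta)u$. Therefore
$$\delta\,\nu\cdot u=\mathbb E[\nu\cdot(u-\mu^{j_t})]+\mathbb E[\nu\cdot(w_t-X_t)^+].$$
Both integrands are nonnegative, and in a bad slot one of them is bounded away from zero. Hence a slot is bad with probability at most $C\delta$. This forces $\rho'\le KC\delta$, which fails for small $\delta$. ∎

*Proof of Theorem 3.* Let $\nu$ be strictly positive with $\nu\cdot\lambda^\circ=\sigma(\nu)$. Then $H(\nu)\to0$ as $\lambda\to\lambda^\circ$. Under the training traffic,
$$\mathbb E_x[\nu\cdot X_t]\ge\nu\cdot x-tH(\nu). \tag{20}$$
By Jensen's inequality, $\mathbb E_xc(X_t)$ is at least a fixed multiple of $c(x)$ for $t\le\nu\cdot x/(2H(\nu))$. By (3) and Lemma 6(c), every price therefore has $|p|\ge a/H(\nu)$, where $a>0$ depends only on $c$ and $\nu$.

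There is also an $\eta>0$ such that $(u+\lambda)/2+\eta\mathbf 1\in\mathcal C$ for all $\lambda$ near $\lambda^\circ$. If $p\cdot u=\sigma(p)$, this implies $1=H(p)\ge2\eta|p|$. The two bounds conflict when $H(\nu)$ is small, so Lemma 8 applies. ∎

*Proof of Corollary 5.* Suppose that $\pi_T\to\pi$ along a subsequence. The stationary distributions have bounded mean cost, so they are tight. Each state has finitely many predecessors, so any limit of these distributions is stationary for $\pi$. By irreducibility, it is positive everywhere. Lemma 2(e) and Fatou's lemma show that $\pi$ uses only minimizers of (1). This proves (a).

For (b), take the arrivals from Lemma 8, which is also the basis of Theorem 4(b). If the stationary means were bounded along a subsequence, the same compactness argument would give a limit point $\pi$ with a stationary distribution under these arrivals. By (a), this contradicts Lemma 8. ∎

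## 6 Two Job Classes

Let $-s_k$ be the slope of the edge $[u^{k-1},u^k]$, so that $0\le s_1<s_2<\cdots\le\infty$. Put $s_2=\infty$ if $\kappa=1$.

*Proof of Theorem 4(a).* We verify the hypothesis of Lemma 7. Profiles with $S=\emptyset$ are linear, so (19) applies to them. By symmetry, it remains to treat $S=\{1\}$.

Here $g(z)=p\cdot z+\phi(z_1)$. Since $\bar x=e_2$, Lemmas 6(c) and 2(a) give $p_2\ge1/C$. Writing $y=z_1$, equation (12) becomes
$$\phi(y)=\min_j\big\{\sigma(p)-p\cdot m^j(y)+\mathbb E\phi((y-w_1^j)^++v_1)\big\}. \tag{21}$$
If $p_1=0$, then $\phi$ is constant. If $p_1>0$, Lemma 6(b) gives an option $j^*\in A(p)$ with $\mu_1^{j^*}<\lambda_1$.

**Drift away from the axis.** Suppose that $p_1>0$. If $j^*$ is always used under the training traffic, queue 1 tends to infinity. Let $G(y)$ be its expected number of visits to zero, starting from $y$. Positive drift makes $G(y)$ finite and gives $G(y)\to0$. Iterating the inequality that (21) gives for $j^*$ yields
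$$\phi(y)-\inf\phi\le p_1G(y).$$
There are finitely many options. We can thus choose $K$, independent of the profile, such that $\phi$ varies by at most $\epsilon/(4\ell)$ on $[K-1,\infty)$. By (21) and the calculation in (19), the drift of $g$ under admissible arrivals is at most $-\epsilon/(2\ell)$ when $z_1\ge K$.

**Greedy departures lie on the first edge.** At $y=0$, a greedy option maximizes $\mu_2^j$, so its mean departure vector is $u^0$. At $y\ge1$, no service is wasted. Because service is Bernoulli, a greedy option then maximizes
$$(p_1-\Delta(y))\mu_1^j+p_2\mu_2^j,\qquad\Delta(y)=\mathbb E[\phi(y-1+v_1)-\phi(y+v_1)]\in[0,p_1].$$
Its rate vector lies on $[u^0,u^1]$ provided that $(p_1-\Delta(y))/p_2<s_2$. This is immediate if $p_1/p_2<s_2$.

Otherwise $p_1>0$, and $\mu_1^{j^*}<\lambda_1\le u_1^2$ forces $p_1/p_2=s_2$. It then suffices to show that $\phi$ is strictly decreasing. In this case every option in $A(p)$ lies on $[u^1,u^2]$, and so serves class 1.

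First, $\phi$ does not attain its infimum. At a smallest minimizer $y$, equation (21) would require an option in $A(p)$ that neither wastes service nor moves queue 1 below $y$. No option serving class 1 can guarantee this.

Second, suppose that $\phi(y-1)=\phi(y)$ for some $y\ge1$. We have $\phi(y)\le\mathbb E\phi(y-w_1^{j^*}+v_1)$, and the value $y+1$ occurs with positive probability because $\mu_1^{j^*}<1$. Hence $\phi(y+1)=\phi(y)$. By induction $\phi$ attains its infimum, a contradiction. So $\phi$ is strictly decreasing.

Let $\nu=(s_1,1)$ be the normal to the first edge. We have shown that every greedy option has $\nu\cdot m^j=\sigma(\nu)$. Under admissible arrivals, $\nu\cdot Z_t$ therefore has drift at most $-\epsilon$ at every point of $\Omega$.

**Combining the two drifts.** Let $M_t$ and $M'_t$ be the martingale parts of $g(Z_t)$ and $\nu\cdot Z_t$, both starting at zero. Let $t_1\le t_2$ be the first and last times in $[0,L]$ at which $Z_{t,1}<K$, if there are any. Before $t_1$ and after $t_2$, we use the drift of $g$. In between, we use the drift of $\nu\cdot Z_t$ and the bound
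$$g(Z_{t_2})-g(Z_{t_1})\le p_2\,\nu\cdot(Z_{t_2}-Z_{t_1})+CK.$$
On every sample path, this gives
$$g(Z_L)-g(Z_0)\le-\epsilon'L+C'\Big(1+\max_{t\le L}|M_t|+\max_{t\le L}|M'_t|\Big),$$
where $\epsilon'>0$ and $C'$ do not depend on $L$ or on the profile. By Doob's inequality, the maxima have mean $O(\sqrt L)$. Lemma 7 applies once $L$ is large. ∎

*Proof of Theorem 4(b).* By symmetry, suppose that $\lambda_1>\Lambda_1$. Since $\lambda$ is interior to $\mathcal C$, there is a $k\ge2$ with $u_1^k<\lambda_1\le u_1^{k+1}$. Let $\nu=(s_{k+1},1)$, which is finite and strictly positive, and take $c(x)=\nu\cdot x$.

By (3) and (20), $h(x)\ge c(x)^2/(2H(\nu))-O(|x|)$. Lemma 6(c) then shows that every profile satisfies
$$p\cdot\bar x\ge\nu\cdot\bar x/H(\nu).$$
Suppose that $p_1<s_{k+1}p_2$. Then $p\le p_2\nu$, so $p_2H(\nu)\ge1$. It follows that
$$1=H(p)\ge p\cdot(u^k-\lambda)=p_2H(\nu)+(s_{k+1}p_2-p_1)(\lambda_1-u_1^k)>1,$$
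a contradiction.

Thus $p_1\ge s_{k+1}p_2$. Since $p\ne0$ and $s_{k+1}>s_2$, we get $p\cdot u^1<p\cdot u^2\le\sigma(p)$. The vertex $u^1$ has both coordinates positive, so Lemma 8 applies. ∎

## 7 Conclusion

Optimizing a generalized switch for sufficiently light traffic gives a policy with the full stability region of MaxWeight. Optimizing for heavier traffic can shrink that region. For two classes with Bernoulli service, the training rates that are safe for every cost are exactly those in an explicit box.

Three questions remain. With three or more classes, there is a gap between our sufficient conditions for stability and for instability, which includes larger input-queued switches at high load. We also do not know how quickly the mean queue length of a policy trained in light traffic grows near capacity. Finally, it would be useful to have a version of NPG whose iterates, under the condition of Theorem 2, obey queue length bounds under new traffic that are uniform in the iteration number.

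## A Background Lemmas

*Proof of Lemma 2.* **Existence and (a).** We use the vanishing discount method [16]. Let $F_\gamma$ be the optimal cost with discount factor $\gamma<1$. It is finite because queues grow at most linearly. It is nondecreasing because value iteration preserves monotonicity. The function $h_\gamma=F_\gamma-F_\gamma(0)\ge0$ satisfies
$$(1-\gamma)F_\gamma(0)+h_\gamma=c+\gamma\min_jP_jh_\gamma .$$
Moreover, $h_\gamma(x)$ is at most the expected undiscounted cost that MaxWeight incurs before reaching $0$.

Under MaxWeight, $\|x\|_2^2$ has drift at most $-|x|/C+C$. By Taylor expansion, $\|x\|_2^{\alpha+1}$ has drift at most $-c(x)/C$ outside a finite set. From this set, MaxWeight reaches $0$ in a bounded number of steps with probability bounded below, because it is non-idling and $\mathbb P(v=0)>0$. Hence $h_\gamma(x)\le C(1+|x|)^{\alpha+1}$, uniformly in $\gamma$.

The equation at $0$ shows that $(1-\gamma)F_\gamma(0)$ is bounded. Transitions have finite support, so a subsequential limit as $\gamma\to1$ solves (1). The lower bound in (a) follows from (3) with $T=\lfloor|x|/(2n\ell)\rfloor$.

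**(b).** At $x+z$, use the option that $P$ uses at $x$. Under the stated condition, $(x+z-w)^+\le(x-w)^++z$. Now apply (1) and monotonicity of $h$.

**(c).** Let $f=(1+h)^{\alpha/(\alpha+1)}$. By (1), (a) and concavity, outside a finite set $B\ni0$ we have
$$Ph-h\le-c/2,\qquad Pf(x)-f(x)\le-(1+|x|)^{\alpha-1}/C.$$
Let $\tau$ be the hitting time of $B$, and let $a_t=\mathbb E_x[c(X_t);\tau>t]$. The first inequality gives $\sum_ta_t<\infty$, so $\liminf_t ta_t=0$.

Iterate (b) up to time $\tau\wedge t$. Since $D_ic(x)\le C(1+|x|)^{\alpha-1}$, the second inequality and (a) give
$$D_ih(x)\le Cf(x)+\max_BD_ih+C(1+|x|+t)a_t .$$
Let $t\to\infty$ along a subsequence with $ta_t\to0$.

**(d).** By (1), (a) and (c), the process $(1+h(X_t))^{1/(\alpha+1)}$ has bounded increments, and uniformly negative drift outside a finite set. Apply Lemma 1.

**(e).** In stationarity, $h(X_1)-h(X_0)$ is integrable by (c). Its mean is zero, by dominated convergence applied to the truncations $h\wedge M$. Substituting (1) gives the identity. ∎
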